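# Regret Analysis of Adversarial Assortment Bandits with Subexponential Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to offer at most $K$ of $N$ items to a sequence of customers whose multinomial logit (MNL) preferences and rewards are chosen by an adversary. Existing bounds on regret against the best assortment are vacuous until the horizon reaches the number of assortments, about $N^K$. We show that far fewer rounds suffice. For $K\le N^{1-\alpha}$ and $\varepsilon$ down to order $e^{-K}$, the horizon needed for average regret $\varepsilon$ is $N^{\Theta(\sqrt{K\log(1/\varepsilon)})}$ when only rewards are observed. If purchase probabilities are bounded away from one, it is $N^{\Theta(\log(1/\varepsilon))}$, whether or not the purchased item is observed. Without that restriction, observing the purchased item makes $\exp(\tilde O((N/\varepsilon)^{1/3}))$ rounds sufficient, while rewards alone can require $\exp(\Omega(\sqrt N))$.

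## 1 INTRODUCTION

In an assortment bandit problem, a seller repeatedly displays a set of items, and a customer buys one of them or leaves. The seller aims to earn nearly as much as the best fixed set would. The standard description of the customer is the MNL model, in which an item is chosen with probability proportional to its attraction.

When all customers share the same attractions, regret $\tilde O(\sqrt{NT})$ is achievable and nearly optimal (Agrawal et al., 2019; Chen and Wang, 2018). Here $T$ is the horizon and $\tilde O$ hides logarithmic factors. In practice, customers differ and their population changes. Han et al. (2021) therefore let an adversary choose the attractions. For constant $K$ they found that the minimax regret has order $\sqrt{N^KT}$, the rate obtained by running Exp3 (Auer et al., 2002) with one arm per assortment.

This leaves open what is possible at shorter horizons. Consider an online store with thousands of products and a page with dozens of slots. It will only ever display a vanishing fraction of its assortments. The upper bound above then exceeds $T$, and the lower bound is controlled by a constant that depends on $K$. We ask how many rounds are needed before the average regret falls below a given $\varepsilon$.

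### 1.1 OUR CONTRIBUTIONS

We determine this horizon, up to a constant factor in the exponent, in two settings.

In the first, the adversary is unrestricted and the learner sees only its reward. Our algorithm E-Hedge needs $N^{O(\sqrt{K\log(1/\varepsilon)})}$ rounds (Theorem 1), and we prove a matching lower bound (Theorem 3).

In the second, the odds of a purchase are bounded by a constant. E-Hedge then needs $N^{O(\log(1/\varepsilon))}$ rounds, which is polynomial for fixed $\varepsilon$ and every $K$. This is optimal even if prices are fixed and known and the purchased item is observed (Theorem 4).

We also show that observing the purchased item helps greatly against an unrestricted adversary. With this feedback, $\exp(\tilde O((N/\varepsilon)^{1/3}))$ rounds suffice for every $K$ (Theorem 2). We do not have a matching lower bound in this third setting.

All results concern the number of rounds. We make no claim of computational efficiency.

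### 1.2 RELATED WORK

The closest work is Han et al. (2021). Besides the rate above, they treat rewards that are polynomials of degree $d$ by lifting to a linear bandit of dimension $N^d$. Substituting a polynomial approximation of the MNL reward does not give our results, because misspecification can be amplified by the square root of the dimension (Lattimore et al., 2020). Cesa-Bianchi and Papini (2026) study further set-valued bandit problems with winner feedback. For equal prices, online submodular maximization applies at polynomial horizons, but it competes with only a $1-1/e$ fraction of the optimum (Streeter and Golovin, 2008).

E-Hedge relies on approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Chierichetti et al. (2024) brought this method to choice models. They showed that choices from sets of size $\Theta(\sqrt N)$ are necessary and sufficient to predict all choices of a fixed random utility model. Our extrapolation step is a version of theirs that uses rewards alone and improves under bounded odds. Their lower bound limits the size of the offered sets. Ours limit the number of rounds and allow every feasible set.

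Theorem 2 adapts the heavy-coordinate argument with which Diakonikolas et al. (2025) learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$. Their algorithm can make arbitrary statistical queries, whereas we must express each step through the winner of a single assortment. We convert the resulting estimate into a regret bound by the information-theoretic and minimax arguments of Russo and Van Roy (2016) and Bubeck et al. (2015).

Our lower bounds plant a dual polynomial or a parity. Both devices are familiar from statistical query lower bounds (Gollakota et al., 2020; Feldman, 2012), and Han et al. (2021) also hide an assortment by matching low-order statistics.

## 2 PROBLEM SETUP

Let $N\ge2$ and $\mathcal A=\{S\subseteq[N]:|S|\le K\}$. Before play, an adversary fixes attractions $v_t\in[0,\infty)^N$ and rewards $r_t\in[0,1]^N$ for $t=1,\dots,T$. Neither is shown to the learner. The outcome $0$ denotes no purchase, with $v_{t,0}=1$ and $r_{t,0}=0$.

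In round $t$ the learner offers $S_t\in\mathcal A$. The customer chooses $I_t=i\in S_t\cup\{0\}$ with probability $v_{t,i}/(1+v_t(S_t))$, where $v_t(S)=\sum_{i\in S}v_{t,i}$. The learner earns $Y_t=r_{t,I_t}$. Writing $f_t(S)$ for the expected reward of $S$ in round $t$, the regret is
$$R_T=\max_{S\in\mathcal A}\sum_{t=1}^Tf_t(S)-\mathbb E\sum_{t=1}^TY_t .$$

**Feedback:** With *reward feedback* the learner observes $Y_t$. With *choice feedback* it observes $(I_t,Y_t)$.

**Bounded Odds:** The odds are bounded by a known $B\ge1$ if $v_t(S)\le B$ for all $t$ and $S\in\mathcal A$. Equivalently, the probability of a purchase never exceeds $B/(1+B)$.

**Learning Horizon:** Let $R_T^*$ be the minimax regret. We write $T_{\rm rew}(\varepsilon)$ and $T_{\rm ch}(\varepsilon)$, for the two kinds of feedback, for the least $T_0$ such that $R^*_T\le\varepsilon T$ whenever $T\ge T_0$. Throughout, $0<\varepsilon\le1/2$.

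**Rankings:** Give each outcome $i$ an independent exponential clock of rate $v_{t,i}$, and rank outcomes by ringing time. The customer's choice is distributed as the top element of $S_t\cup\{0\}$. Except under bounded odds, our upper bounds use only this representation, so they hold for all random utility models.

## 3 ASSORTMENT BANDIT ALGORITHMS

We present one algorithm for each kind of feedback. Proofs are in the appendix.

### 3.1 REWARD FEEDBACK: EXTRAPOLATED HEDGE (E-Hedge)

We estimate the reward of a large assortment by a signed sum of the rewards of its small subsets. The coefficients come from the following polynomial, a variant of the small-error construction of Buhrman et al. (1999).

**Lemma 1.** *For integers $n,L\ge1$ there is a polynomial $p=p_{n,L}$ of degree at most $11\sqrt{nL}$ with $p(0)=1$, $|p|\le1$ on $[0,n]$, and*
$$\sum_{x=1}^n|p(x)|\le4^{-L},\qquad |p(x)|\le(4x/n)^{\deg p}\le e^{22\sqrt{Lx}}\quad\text{for }x\ge n .$$

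Set $L=\lceil\log_4(12/\varepsilon)\rceil$. Take $n=K$ in general, and $n=\lceil(88B)^2L\rceil$ under bounded odds. Let $p=p_{n,L}$, $d=\min\{K,\deg p+1\}$ and $\mathcal D=\{A\subseteq[N]:1\le|A|\le d\}$.

For $d<s\le K$, define $c_{s,j}$ by the polynomial identity
$$p(x)=\sum_{j=1}^dc_{s,j}\binom{s-1-x}{j-1}.\tag{1}$$
For $A\in\mathcal D$, put $c(S,A)=c_{|S|,|A|}\mathbb 1\{A\subseteq S\}$ if $|S|>d$, and $c(S,A)=\mathbb 1\{A=S\}$ otherwise.

> **Algorithm 1: E-Hedge**
>
> **Input:** $T$, $\varepsilon$, and the coefficients $c(S,A)$.
>
> **Initialization:** $\gamma=\varepsilon/3$, $\Gamma=(8KN)^d/\gamma$, $\eta=\sqrt{2N/T}/\Gamma$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\pi_t(S)\propto\exp\big(\eta\sum_{t'<t}\hat f_{t'}(S)\big)$ for $S\in\mathcal A$.
> 2. With probability $1-\gamma$, offer $S_t\sim\pi_t$ and set $\hat f_t\equiv0$.
> 3. Otherwise offer a uniform $S_t\in\mathcal D$ and set $\hat f_t(S)=|\mathcal D|\,c(S,S_t)\,Y_t/\gamma$ for all $S$.

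**Theorem 1 (Regret Bound for E-Hedge).** *Algorithm 1 satisfies*
$$R_T\le\frac{2\varepsilon T}3+\frac3\varepsilon(8KN)^d\sqrt{2NT}.$$
*Hence $T_{\rm rew}(\varepsilon)\le162N(8KN)^{2d}\varepsilon^{-4}$. Here $d=O(\sqrt{K\log(1/\varepsilon)})$ in general, and $d=O(B\log(1/\varepsilon))$ if the odds are bounded by $B$.*

### 3.2 CHOICE FEEDBACK: PROBE OR SAMPLE

A customer *type* $z$ consists of a ranking and a binary reward vector. Let $O_A(z)$ be the choice and reward observed when $A$ is offered to type $z$, and let $f_z(A)$ be that reward.

For a jointly distributed assortment $S\in\mathcal A$ and type $Z$, let $Z'$ be a copy of $Z$ that is independent of $S$. Define
$$\delta(S,Z)=\max_{A\in\mathcal A}\mathrm{TV}\big((S,O_A(Z)),\,(S,O_A(Z'))\big),$$
where TV is the total variation distance between the two laws. The next lemma says that if the dependence between $S$ and $Z$ raises the reward, then some fixed assortment detects it.

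**Lemma 2.** *Let $\rho=(N/\varepsilon)^{1/3}$ and $\Lambda=\log(N/\varepsilon)$. Suppose $\varepsilon^2N\ge1$ and $K\ge C_0\rho^2\Lambda^{3/2}$, where $C_0$ is a large absolute constant. There is $W=\exp(O(\rho\Lambda^2))$ such that every joint law satisfies*
$$\mathbb Ef_Z(S)-\mathbb Ef_{Z'}(S)\le\varepsilon/2+6W\delta(S,Z).$$

This suggests a Bayesian algorithm, which the minimax theorem turns into a worst-case policy.

> **Algorithm 2: Probe or Sample**
>
> **Input:** A prior on the comparator $S^*$ and the types $Z_1,\dots,Z_T$; threshold $\delta_0=\varepsilon/(24W)$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\delta(S^*,Z_t)$ under the current posterior.
> 2. If it is at least $\delta_0$, offer an assortment attaining the maximum in its definition.
> 3. Otherwise offer an independent posterior sample of $S^*$.

**Theorem 2 (Horizon Bound for Choice Feedback).** *For all $1\le K\le N$,*
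$$T_{\rm ch}(\varepsilon)\le\exp\Big(O\big((N/\varepsilon)^{1/3}\log^3(N/\varepsilon)\big)\Big).$$

## 4 LOWER BOUNDS

Both lower bounds draw customers independently from a distribution that hides a good assortment. They use the following standard comparison with a reference distribution.

**Lemma 3.** *Let $\nu_0$ and $\nu_H$ be distributions over customers $(v,r)$, where $H$ is a random index. Suppose that:*

- *every assortment has mean reward at most $\mu$ under $\nu_0$;*
- *for each $H$, some assortment has mean reward at least $\mu+\Delta$ under $\nu_H$;*
- *for each $A\in\mathcal A$, the total variation distance $\tau_H(A)$ between its feedback laws under $\nu_0$ and $\nu_H$ satisfies $\mathbb E_H\tau_H(A)\le\tau$.*

*Then $R^*_T\ge T(\Delta-\tau T)$.*

For reward feedback, we hide a set $H$ of $K$ items. The reward is essentially a fair coin unless the learner offers a large subset of $H$ and nothing else. Let $\deg_\delta(K)$ be the least degree of a real polynomial within $\delta$ of $\mathbb 1\{x=0\}$ on $\{0,1\}^K$. For $0<\delta\le1/3$, it is known (Buhrman et al., 1999; de Wolf, 2008) that
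$$\deg_\delta(K)=\Theta\big(\min\{K,\sqrt{K\log(1/\delta)}\}\big).\tag{2}$$

**Theorem 3 (Lower Bound for Reward Feedback).** *Let $\varepsilon\le1/12$ and $d=\deg_{4\varepsilon}(K)$. With reward feedback, $R^*_T>\varepsilon T$ for all $1\le T\le\varepsilon(N/K)^d$.*

For choice feedback, every choice probability must be hidden. We group items into bundles and plant a parity among the attractions of $d$ bundles. Concentrating an assortment on few bundles would ordinarily cost more than the parity gains. One expensive item and a second kind of customer cancel this cost exactly.

**Theorem 4 (Lower Bound for Choice Feedback).** *Let $1\le d<K\le N$. With choice feedback,*
$$R^*_T\ge\frac{100^{-d}}{24}\,T\qquad\text{for all }T\le\frac1{24}\Big(\frac{\lfloor N/K\rfloor}{100}\Big)^d .$$
*This holds even if the rewards are fixed known prices and the odds are bounded by $1$.*

Together with Theorem 1, these bounds give our main result.

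**Corollary 1 (Minimax Learning Horizon).** *Fix $\alpha\in(0,1)$ and $B\ge1$. Let $N$ be sufficiently large, $2\le K\le N^{1-\alpha}$, and $10^{-4}e^{-K}\le\varepsilon\le10^{-4}$. Against an unrestricted adversary,*
$$T_{\rm rew}(\varepsilon)=N^{\Theta(\sqrt{K\log(1/\varepsilon)})}.$$
*If the odds are bounded by $B$, then both $T_{\rm rew}(\varepsilon)$ and $T_{\rm ch}(\varepsilon)$ are $N^{\Theta(\log(1/\varepsilon))}$. The implied constants depend only on $\alpha$ and $B$.*

Theorems 2 and 3 also separate the two kinds of feedback. For $K=\lfloor N/2\rfloor$ and $\varepsilon=1/12$, they give $T_{\rm ch}=\exp(\tilde O(N^{1/3}))$ and $T_{\rm rew}=\exp(\Omega(\sqrt N))$.

## 5 DISCUSSION & FUTURE WORK

Small average regret against adversarial customers is attainable long before every assortment could be tried. We determined the required horizon for reward feedback, and for both kinds of feedback under bounded odds. Two questions remain.

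**Choice feedback with unbounded odds:** The lower bound $N^{\Omega(\log(1/\varepsilon))}$ is far below the upper bounds of Theorems 1 and 2. We have not closed this gap.

**Known prices and bounded attractions:** Theorem 3 uses hidden, changing rewards and large attractions. If prices are fixed or $v_{t,i}\le1$, then Theorems 1, 2 and 4 still apply, but we do not know whether $\sqrt K$ is necessary in the exponent.

## A Proofs of the Theorems

### A.1 Proof of Lemma 1

Write $x=n\sin^2\theta$ for $x\in[0,n]$. For an integer $m\ge1$, the function
$$F_m(x)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2$$
is a polynomial in $x$ of degree $m-1$. It satisfies $F_m(0)=1$ and $0\le F_m(x)\le\min\{1,n/(m^2x)\}$ on $(0,n]$.

For $1\le i\le\min\{L,n\}$, let $m_i=\lceil\pi\sqrt{n/i}\rceil$ and $\xi_i=n\sin^2(\pi/m_i)$. Then $\xi_i\le i$ and $F_{m_i}(\xi_i)=0$. Define
$$p(x)=F_{\lceil2\sqrt{n/L}\rceil}(x)^L\;F_{\lceil\sqrt n\rceil}(x)^2\prod_{i\le\min\{L,n\}}F_{m_i}(x\xi_i/i).$$
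Its degree is at most $2\sqrt{nL}+2\sqrt n+2\pi\sqrt{nL}\le11\sqrt{nL}$. Every factor equals $1$ at $0$ and lies in $[0,1]$ on $[0,n]$.

The last product vanishes at the integers $1,\dots,\min\{L,n\}$. For $L<x\le n$, the first two factors give $p(x)\le4^{-L}x^{-2}$. Summing over $x\ge2$ proves the first bound.

For $x\ge n$, the extremal property of Chebyshev polynomials gives $|p(x)|\le(4x/n)^{\deg p}$. The last inequality follows from $\log(4y)\le2\sqrt y$ for $y\ge1$. ∎

### A.2 Proof of Theorem 1 (E-Hedge)

Let $\tilde f_t(S)=\sum_{A\in\mathcal D}c(S,A)f_t(A)$. This is the conditional mean of $\hat f_t(S)$ given the past. We first show that
$$|\tilde f_t(S)-f_t(S)|\le2\cdot4^{-L}\le\varepsilon/6.\tag{3}$$

There is no error if $|S|\le d$, so let $s=|S|>d$. For the random ranking in round $t$, let $x_i$ be the number of items of $S$ above $i$, and let $J$ be the number above $0$. Item $i$ is the top item of exactly $\binom{s-1-x_i}{j-1}$ subsets of $S$ of size $j$. By (1),
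$$\tilde f_t(S)=\mathbb E\sum_{i\in S}r_{t,i}\,\mathbb 1\{i\text{ is above }0\}\,p(x_i).$$
The term with $x_i=0$ has mean $f_t(S)$. The item with $x_i=x$ is above $0$ exactly when $J>x$. Hence
$$|\tilde f_t(S)-f_t(S)|\le\sum_{x=1}^{s-1}|p(x)|\,P(J>x).$$
For $n=K$ this is at most $4^{-L}$ by Lemma 1.

Under bounded odds, memorylessness of the clocks gives $P(J>x)\le(B/(1+B))^{x+1}\le e^{-x/(2B)}$. The terms with $x\le n$ again sum to at most $4^{-L}$. For $x>n\ge(88B)^2L$ we have $22\sqrt{Lx}\le x/(4B)$, so the remaining terms sum to at most
$$\sum_{x>n}e^{-x/(4B)}\le4Be^{-n/(4B)}\le4^{-L}.$$
This proves (3).

By Newton's formula, $c_{s,j}$ is the $(j-1)$th forward difference at $0$ of $y\mapsto p(s-1-y)$. Lemma 1 gives $|c_{s,j}|\le2^d(4K)^d$. Since $|\mathcal D|\le N^d$, we have $|\hat f_t|\le\Gamma$.

For any sequence of gains in $[-\Gamma,\Gamma]$, exponential weights has regret at most $\log|\mathcal A|/\eta+\eta T\Gamma^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). As $\log|\mathcal A|\le N$, every $S$ satisfies
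$$\sum_t\big(\hat f_t(S)-\langle\pi_t,\hat f_t\rangle\big)\le\Gamma\sqrt{2NT}.$$
Taking expectations and applying (3) to both terms adds $\varepsilon T/3$. Exploration costs at most $\gamma T=\varepsilon T/3$. This proves the regret bound, and the horizon bound follows by solving $\Gamma\sqrt{2NT}\le\varepsilon T/3$. ∎

### A.3 Proof of Lemma 2

In this proof, set
$$b=\lceil\varepsilon\rho\rceil,\quad m=\lceil16b/\varepsilon\rceil,\quad k=\lceil2m\log_2(2N)\rceil,\quad n=\lceil3N/b\rceil,\quad L=\lceil\log_4(8N/\varepsilon)\rceil.$$
Let $p=p_{n,L}$, $d=\deg p$ and $h=\lceil d\log_2(4N)\rceil+2L$. Since $\varepsilon\rho=(\varepsilon^2N)^{1/3}\ge1$, we have $b\le\min\{N,2\varepsilon\rho\}$. Therefore $m=O(\rho)$, $k=O(\rho\Lambda)$, $n=O(\rho^2)$, $d=O(\rho\sqrt\Lambda)$ and $h=O(\rho\Lambda^{3/2})$. For large $C_0$ this gives
$$k+1+d+hb\le K.\tag{4}$$

**Step 1: Every assortment has a small core.** For $C\subseteq[N]$ and $i\notin C$, let $q(i,C)$ be the probability that $Z'$ chooses $i$ from $C\cup\{i\}$. This probability can only decrease as $C$ grows. Define
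$$U(C)=\{i\notin C:q(i,C)\le1/m\}.$$
We claim that every $S\in\mathcal A$ has a subset $C$ with $|C|\le k$ and $S\setminus C\subseteq U(C)$.

We use sampling of violators, as in Clarkson (1995). Start with $C=\emptyset$, and let $X=S\setminus(C\cup U(C))$. If $|X|\le2m$, add $X$ to $C$ and stop. Otherwise let $X'$ be a uniform $2m$-subset of $X$. For any ranking, the expected number of items of $X\setminus X'$ above all of $X'$ is $(|X|-2m)/(2m+1)$. So some choice of $X'$ satisfies
$$\sum_{i\in X\setminus X'}q(i,C\cup X')\le\frac{|X|}{2m}.$$
Adding this $X'$ to $C$ at least halves $|X|$. There are at most $\log_2N$ halvings, which proves the claim. Fix one such core $C(S)$ for each $S$.

For $C=C(S)$, define
$$Q(S,z)=\sum_{j\in U(C)}\mathbb 1\{z\text{ chooses }j\text{ from }C\cup\{j\}\}.$$
Since $Z'$ is independent of $S$,
$$\mathbb EQ(S,Z')\le N/m.\tag{5}$$

**Step 2: Approximating the reward.** For $0\le y\le N$, let
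$$\omega(y)=P\big(\mathrm{Bin}(h,(1-y/N)^b)\ge h/2\big).$$
Markov's inequality, applied to the number of failures, gives $1-\omega(y)\le2by/N$. If $y\ge n$, the success probability is at most $e^{-3}<1/16$, so
$$\omega(y)\le2^h16^{-h/2}=2^{-h}\le(4N)^{-d}4^{-L}.$$
Treating $x\le n$ and $x>n$ separately with Lemma 1, we obtain
$$|p(x)|\,\omega(y)\le4^{-L}\qquad\text{for integers }1\le x\le y\le N.\tag{6}$$

Fix $S$, its core $C$, and a type $z$ with reward vector $r$. For $i\in S$, define:

- $e_i$, the indicator that $z$ chooses $i$ from $C\cup\{i\}$;
- $x_i$, the number of items of $S\setminus C$ above $i$;
- $y_i$, the number of items of $U(C)$ above $i$.

Step 1 gives $x_i\le y_i$. The reward is $f_z(S)=\sum_{i\in S}r_ie_i\mathbb 1\{x_i=0\}$, and we approximate it by
$$G(S,z)=\sum_{i\in S}r_i\,e_i\,p(x_i)\,\omega(y_i).$$
By (6), the terms with $x_i\ge1$ contribute at most $N4^{-L}\le\varepsilon/8$ in absolute value.

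At most one item has $e_i=1$ and $x_i=0$, namely the item chosen from $S$. Any item of $U(C)$ above it is above all of $C\cup\{0\}$, so its $y_i$ is at most $Q(S,z)$. For every $S$ and $z$ we conclude that
$$|G(S,z)-f_z(S)|\le\frac\varepsilon8+\frac{2b}NQ(S,z).\tag{7}$$

**Step 3: Expressing $G$ and $Q$ through observations.** Call a function $(S,z)\mapsto u(S)\phi(O_A(z))$ a *test* if $A\in\mathcal A$, $|u|\le1$ and $0\le\phi\le1$. Its means under $(S,Z)$ and $(S,Z')$ differ by at most $2\delta$, where $\delta=\delta(S,Z)$. We show that $G$ and $Q$ are linear combinations of tests whose coefficients have absolute sum at most
$$W=(N+1)^{k+d+1}(8N)^d3^h=\exp(O(\rho\Lambda^2)).$$

For $Q$, use one test for each pair $(C,j)$ with $|C|\le k$ and $j\in U(C)$. It has $u(S)=\mathbb 1\{C(S)=C\}$ and $A=C\cup\{j\}$.

For $G$, put $s=|S\setminus C|$. Exactly $\binom{s-x_i}{j}$ subsets of $S\setminus C$ of size $j$ contain no item above $i$. Newton's formula for $y\mapsto p(s-y)$ therefore gives
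$$p(x_i)=\sum_{A'\subseteq S\setminus C,\ |A'|\le d}a_{s,|A'|}\,\mathbb 1\{\text{no item of }A'\text{ is above }i\},\qquad|a_{s,j}|\le(8N)^d.\tag{8}$$

Next draw $h$ independent batches. Each consists of $b$ independent uniform elements of $[N]$, of which we keep those in $U(C)$. The law of the batches depends on $S$ only through $C$. Call a batch *clean* if it has no item above $i$. Then $\omega(y_i)$ is the probability that at least half of the batches are clean. The indicator of this event is a multilinear polynomial in the $h$ cleanliness indicators. Expanding the indicator of each point of $\{0,1\}^h$ shows that its coefficients have absolute sum at most $3^h$.

Multiply one monomial of this polynomial by one indicator from (8) and by $r_ie_i$. If $E$ is the union of the batches in the monomial, the product is
$$r_i\,\mathbb 1\{z\text{ chooses }i\text{ from }C\cup\{i\}\cup A'\cup E\}.$$
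This is a function of the observation from a single assortment, which is feasible by (4). The remaining factor,
$$a_{|S\setminus C|,|A'|}\,\mathbb 1\{C(S)=C,\ i\in S,\ A'\subseteq S\setminus C\},$$
depends only on $S$ and is bounded by $(8N)^d$. Summing over $C$, $i$, $A'$ and the monomials, and averaging over the batches, gives the bound $W$.

**Step 4: Comparing the two laws.** Apply (7) under the joint law. Pass to the product law using Step 3, and apply (7) again. With (5) and $b\le N$,
$$\mathbb Ef_Z(S)-\mathbb Ef_{Z'}(S)\le\frac\varepsilon4+\frac{4b}m+2W\delta\Big(1+\frac{2b}N\Big)\le\frac\varepsilon2+6W\delta.\qquad∎$$

### A.4 Proof of Theorem 2 (Probe or Sample)

If a hypothesis of Lemma 2 fails, then $K=O(\rho^2\Lambda^{3/2})$, because $\varepsilon^2N<1$ implies $K\le N<\rho^2$. Theorem 1 then gives $\log T_{\rm ch}(\varepsilon)=O(\rho\Lambda^{9/4})$. So assume that both hypotheses hold.

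The learner may replace each observed reward by a Bernoulli variable with that mean. Each customer then becomes a mixture of types, and it suffices to compete with every assortment on every sequence of types. This is a finite zero-sum game, in which the adversary selects $(S^*,Z_1,\dots,Z_T)$ and the learner selects a deterministic policy. By the minimax theorem, it suffices to bound the expected regret of Algorithm 2 under an arbitrary prior.

In a sampling round, Lemma 2 applied to the posterior bounds the conditional regret by $\varepsilon/2+6W\delta_0=3\varepsilon/4$.

In a probing round, Pinsker's inequality shows that the observation has conditional mutual information at least $2\delta_0^2$ with $S^*$. By the chain rule, the expected sum of these quantities is at most $\log|\mathcal A|\le N$. The expected number of probing rounds is thus at most $N/(2\delta_0^2)$, and each costs at most $1$. Hence
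$$R^*_T\le\frac{3\varepsilon T}4+\frac N{2\delta_0^2}.$$
This is at most $\varepsilon T$ once $T\ge2N/(\varepsilon\delta_0^2)=\exp(O(\rho\Lambda^2))$. ∎

### A.5 Proof of Lemma 3

Fix a policy. Couple its runs under $\nu_0$ and $\nu_H$ until their observations first differ. The total variation distance between the transcripts is at most $\sum_t\mathbb E_0\tau_H(S_t)$, whose mean over $H$ is at most $\tau T$.

The total reward is a function of the transcript with values in $[0,T]$. Its expectation under $\nu_H$, averaged over $H$, is therefore at most $\mu T+\tau T^2$. The best assortment in hindsight earns at least $(\mu+\Delta)T$ in expectation. So some fixed customer sequence gives regret at least $T(\Delta-\tau T)$. ∎

### A.6 Proof of Theorem 3

By linear programming duality and the definition of $d$, there is $\psi:\{0,1\}^K\to\mathbb R$ such that $\sum_x|\psi(x)|=1$, $\psi(0)>4\varepsilon$, and $\psi$ is orthogonal to all polynomials of degree less than $d$.

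Let $V$ be large. Under $\nu_0$, all items have attraction $V^2$ and share one reward, a fair bit. Every assortment has mean at most $\mu=1/2$.

Let $H$ be a uniform $K$-subset of $[N]$, and index the coordinates of $x$ by $H$. Under $\nu_H$, draw $x$ with probability $|\psi(x)|$, and divide the items into two classes.

- *Low* items are those $i\in H$ with $x_i=0$. They have attraction $V$ and reward $\mathbb 1\{\psi(x)>0\}$.
- All other items have attraction $V^2$ and share one reward, an independent fair bit.

As $V\to\infty$, a customer offered a nonempty set $A$ buys with probability tending to one. In the limit, a low item is bought only when every offered item is low. Thus
$$P(Y=1)\longrightarrow\frac12+\frac12\,\mathbb 1\{A\subseteq H\}\sum_x\psi(x)\prod_{i\in A}(1-x_i).$$
For $A=H$ the limit is $1/2+\psi(0)/2$. It equals $1/2$ unless $A\subseteq H$ and $|A|\ge d$. For a fixed $A$, this exception has probability at most $(K/N)^d$ over $H$. The empty set always gives reward $0$.

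Lemma 3 therefore applies with $\Delta=\psi(0)/2-o(1)$ and $\tau=(K/N)^d+o(1)$. If $T\le\varepsilon(N/K)^d$, then $\Delta-\tau T>\varepsilon$ for large enough $V$. ∎

### A.7 Proof of Theorem 4

**The environment.** Item $N$ has price $1$, and all other items have price $1/6$. Set
$$w=\frac1{3K},\qquad b=\Big\lfloor\frac{K-1}d\Big\rfloor,\qquad M=\Big\lfloor\frac{N-1}b\Big\rfloor\ge d\Big\lfloor\frac NK\Big\rfloor.$$
Form $M$ disjoint bundles of $b$ items from $[N-1]$. Leftover items have attraction $0$. Each customer has bits $\xi\in\{0,1\}^M$ and is equally likely to be of either of two kinds.

- Kind 1: items in bundle $j$ have attraction $w\xi_j$, and item $N$ has attraction $0$.
- Kind 2: items in bundle $j$ have attraction $\frac32w\xi_j$, and item $N$ has attraction $\frac12$.

The odds are at most $\frac12+\frac32Kw=1$.

Under $\nu_0$, the bits are uniform for both kinds. Let $H$ be a uniform $d$-subset of $[M]$, and put $\chi_H(\xi)=\prod_{j\in H}(-1)^{\xi_j}$. Under $\nu_H$, customers of kind 1 draw $\xi$ with density $1-\chi_H$ relative to the uniform law. Kind 2 is unchanged.

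**Rewards under $\nu_0$.** Let $x$ be $w$ times the number of offered items whose bundle bit is $1$. If item $N$ is offered, the two kinds yield
$$\frac x{6(1+x)}\qquad\text{and}\qquad\frac{2+x}{6(1+x)},$$
whose average is exactly $1/6$. If item $N$ is not offered, all offered prices are $1/6$. So we may take $\mu=1/6$.

**The gap.** Under $\nu_H$, offer item $N$ together with the bundles in $H$. This uses at most $K$ items. Using $1/(1+x)=\int_0^\infty e^{-u(1+x)}du$, the mean reward exceeds $1/6$ by
$$\frac1{12}\,\mathbb E_{\xi\text{ uniform}}\frac{\chi_H(\xi)}{1+x}=\frac{2^{-d}}{12}\int_0^\infty e^{-u}(1-e^{-uwb})^d\,du=\frac{2^{-d}}{12}\prod_{i=1}^d\frac{iwb}{1+iwb}.$$
We have $dwb\le1/3$. Also $b\ge K/(4d)$, so $wb\ge1/(12d)$. With $d!\ge(d/e)^d$, the gap is at least $(32e)^{-d}/12$. We may take $\Delta=100^{-d}/12$.

**The observations.** Fix $A\in\mathcal A$. Only customers of kind 1 distinguish $\nu_H$ from $\nu_0$. To generate their choice, give each offered bundled item a clock of rate $w$ and outcome $0$ a clock of rate $1$, independently of $\xi$. The customer buys the first item that rings before $0$ and has bundle bit $1$, if there is one.

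Let $\mathcal B$ be the set of bundles having an item that rings before $0$. Given the clocks, the choice depends only on the bits in $\mathcal B$. These bits are uniform under both $\nu_0$ and $\nu_H$ unless $H\subseteq\mathcal B$. Hence $\tau_H(A)\le P(H\subseteq\mathcal B)$.

Any $d$ specified items all ring before $0$ with probability at most $d!\,w^d$. Therefore
$$\mathbb E_H\tau_H(A)\le\frac{\mathbb E\binom{|\mathcal B|}d}{\binom Md}\le\frac{\binom Kd\,d!\,w^d}{\binom Md}\le\frac1{\binom Md}\le\Big\lfloor\frac NK\Big\rfloor^{-d}=:\tau.$$
The assumed bound on $T$ says that $\tau T\le\Delta/2$. Lemma 3 gives $R^*_T\ge\Delta T/2$. ∎

### A.8 Proof of Corollary 1

Put $\ell=\log(1/\varepsilon)$. In the stated range $\ell=O(K)$, so $\ell=O(\sqrt{K\ell})$. The factor $\varepsilon^{-4}$ in Theorem 1 is thus absorbed into the power of $N$, and both upper bounds follow.

By (2), the degree in Theorem 3 satisfies $d=\Omega(\sqrt{K\ell})$, and in particular $d=\Omega(\ell)$. For large $N$,
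$$T_{\rm rew}(\varepsilon)\ge e^{-\ell}N^{\alpha d}=N^{\Omega(\sqrt{K\ell})}.$$

For bounded odds, apply Theorem 4 with $d=\min\{K-1,\lfloor\log_{100}(1/(25\varepsilon))\rfloor\}$. Then $d\ge1$, $d=\Theta(\ell)$ and $100^{-d}/24>\varepsilon$. For large $N$,
$$T_{\rm rew}(\varepsilon)\ge T_{\rm ch}(\varepsilon)\ge\frac1{24}\Big(\frac{\lfloor N^\alpha\rfloor}{100}\Big)^d=N^{\Omega(\ell)}.\qquad∎$$
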